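# Detecting weak brain connections by sparse inverse covariance estimation: asymptotic optimality ends at chains of √p links

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse inverse covariance estimation (SICE) gives two brain regions a quasi-measure of connection strength: the penalty at which they become disconnected. We study when this statistic can be improved. There are $n$ Gaussian observations on $p$ regions, with $p\to\infty$ and $n/(\log p)^3\to\infty$. The task is to decide whether two given regions are unconnected or are joined by a chain of at most $p^a$ correlations, each at least $h\sqrt{\log p/n}$ in absolute value. Thresholding the quasi-measure succeeds for $h>2+\sqrt{2a}$ and fails below this value. For $a\le 1/2$, every other method also fails below it, even on forests. In that range we also obtain exact minimax constants for estimating connection strength, ordering two connections, and comparing two groups. For every $a>1/2$, we construct a polynomial-time test that succeeds at a strictly smaller $h$, provided each region's squared correlations with the others sum to $o(1)$. Among such weakly correlated networks, the quasi-measure is therefore optimal if and only if $a\le1/2$. For $a>1/2$ the optimal constant is at least 3, and its exact value remains open.

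*Keywords:* Brain connectivity; Sparse inverse covariance; Minimax testing; Single linkage; Random trees

## Introduction

Two brain regions can interact through many intermediate regions. In their study of Alzheimer's disease, Huang et al. (2010) proposed a way to grade such connections. They proved a monotone property of SICE: raising the penalty never reconnects two separated regions. The penalty at which the regions separate is thus well defined, and they used it as a quasi-measure of strength. They did not quantify its sampling error, and they left open how to test differences between groups.

The quasi-measure has since been identified exactly. Witten et al. (2011) and Mazumder and Hastie (2012) showed that SICE has the same connected components as the thresholded covariance matrix. Tan et al. (2015) related this to single linkage clustering, which has also been applied to brain networks directly (Lee et al., 2012). These results explain what the quasi-measure computes. They do not say whether another statistic could detect the same connections with fewer subjects.

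The closest lower bounds are those of Neykov et al. (2019). They showed that testing connectivity of a sparse Gaussian graphical model requires a signal of order $\sqrt{\log p/n}$, and they matched this order with a test. Their bounds fix a base graph and add or delete an edge, and they leave the constant undetermined. For our problem SICE already attains this order, so any improvement lies in the constant.

Random trees have served as hard examples in related problems. Gu et al. (2025) used a uniform spanning tree with a deleted edge to find the order of the noisy query complexity of connectivity. Moharrami et al. (2025) studied the recovery of a planted spanning tree and its detection against a model with no tree. Our lower bound uses the same kind of tree and forest as Gu et al., with an intermediate model in which the deleted edge is only weakened.

In this paper, we find the exact detection threshold of the quasi-measure and show that no method improves it for chains of up to $\sqrt p$ links. We then show that, for weakly correlated networks, the exponent $1/2$ is the true boundary. This rests on a deterministic property of graphs. Among $p^a$ consecutive links, with $a>1/2$, only a vanishing fraction can be bridges whose endpoints stay hidden after deletion. To our knowledge, the sharp lower bound and this boundary are both new.

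## Method

### SICE and the population quasi-measure

Let $X$ be an $n\times p$ matrix with independent $N(0,\Sigma)$ rows, where $\Sigma$ is a positive definite correlation matrix. Write $X_i$ for its columns and $R_{ij}=\langle X_i,X_j\rangle/(|X_i||X_j|)$. Unknown variances do not affect $R$, and centering for unknown means replaces $n$ by $n-1$. Throughout,

$$p\to\infty,\qquad n/(\log p)^3\to\infty,\qquad \delta=\sqrt{\log p/n}.\tag{1}$$

In particular, $n$ may be far smaller than $p$. "With high probability" means with probability tending to one, uniformly over the models under consideration.

On standardized data, SICE computes

$$\hat\Theta(\lambda)=\operatorname{argmax}_{\Theta\succ0}\ \log\det\Theta-\operatorname{tr}(R\Theta)-\lambda\|\Theta\|_1 .$$

For each $\lambda>0$, the graph of nonzero entries of $\hat\Theta(\lambda)$ has the same components as the graph $\{ij:|R_{ij}|>\lambda\}$ (Witten et al., 2011; Mazumder and Hastie, 2012).

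**Definitions:** Fix two regions $s$ and $t$. A *chain* is a sequence of distinct regions from $s$ to $t$, and its *links* are the consecutive pairs. For a symmetric matrix $M$, put

$$q(M)=\max_{\text{chains}}\ \min_{\text{links }e}|M_e| .$$

By the result just quoted, the quasi-measure equals $q(R)$. Its value without sampling error, $q(\Sigma)$, is the *strength* of the connection. The strength is zero exactly when $s$ and $t$ are unconnected in the graph of $\Sigma^{-1}$.

For fixed $a\in(0,1]$ and $h>0$, we test

$$H_0:\ q(\Sigma)=0\qquad\text{against}\qquad H_1:\ \text{some chain of at most }p^a\text{ links has all }|\Sigma_e|\ge h\delta .$$

The *risk* of a test on a class of matrices is its largest type I error plus its largest type II error in that class. Tests may be randomized.

Two classes will be used. Fix any sequence $\omega\to0$ with $\omega\ge1/\log p$. The class $\mathcal W$ of *weakly correlated networks* is defined by

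$$\sum_{j\ne i}\Sigma_{ij}^2\le\omega\quad\text{for every }i.\tag{2}$$

A *forest model* places correlations on the edges of a forest. The entry $\Sigma_{ij}$ is their product along the path from $i$ to $j$, or zero if there is no path. The forest is then the graph of $\Sigma^{-1}$.

### A marking property of long chains

Thresholding fails when noise weakens a true link until it is no larger than the false correlations among $p^2$ pairs. The link could be rescued if the remaining graph indicated where to look for it. A *bridge* is an edge whose deletion separates its endpoints. The following property is proved in Appendix C.

**Marking property:** *Let $1/2<a\le1$. There are $\gamma\in(0,1/2)$ and a polynomial-time rule that marks a set $K(G)$ of regions in every graph $G$ on $p$ regions, such that for all large $p$:*

*(i) The marks in a component $C$ do not depend on the other components, and there are at most $|C|p^{-\gamma}$ of them.*

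*(ii) For every graph $H$ on $p$ regions and every path in $H$ with at most $p^a$ edges, at most $p^{a-\gamma}$ bridges $e$ on the path have neither endpoint in $K(H-e)$.*

The rule sees only $H-e$ and is not told the path. It resembles the confidence sets for the root of a random tree studied by Bubeck et al. (2017), but here the graph is arbitrary.

### Use of the marks for detecting connections

For $a>1/2$, put $\eta=\gamma/30$. The *marked test* has three steps.

1. Set $\tilde R_{ij}=R_{ij}+\eta\zeta_{ij}/\sqrt n$ for $i<j$, with independent standard normal $\zeta_{ij}$. Let $G=\{ij:|\tilde R_{ij}|>(2+5\eta)\delta\}$.
2. Add to $G$ every pair that has an endpoint in $K(G)$ and satisfies $|R_{ij}|>(2-2\eta)\delta$.
3. Reject $H_0$ if $s$ and $t$ are connected in the resulting graph.

Step 2 is a form of weighted multiple testing (Genovese et al., 2006). The added noise limits the dependence between selecting a pair and testing it, as in Tian and Taylor (2018).

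## Results

All statements assume (1). Write

$$\kappa(a)=2+\sqrt{2a}.$$

### Detection threshold of the quasi-measure

**Theorem 1:** *Let $0<a\le1$. If $h>\kappa(a)$ and $\varepsilon>0$ is small enough, the test $q(R)>(2+\varepsilon)\delta$ has risk tending to zero on the class of all correlation matrices. If $h<\kappa(a)$, then for every deterministic sequence $\lambda$, the test $q(R)>\lambda$ has risk at least $1-o(1)$ on the forest models in $\mathcal W$.*

The proof is in Appendix A. The term 2 comes from the largest of $p^2$ false correlations, and $\sqrt{2a}$ comes from the weakest of $p^a$ true links. Sums of this form are familiar from exact variable selection (Butucea et al., 2018). Our problem asks for only one bit, however, so a better method might avoid paying both terms.

### Comparison between SICE and all other methods

**Theorem 2:** *Let $0<a\le1$ and $h<\kappa(\min\{a,1/2\})$. Every test has risk at least $1-o(1)$, even on the forest models in $\mathcal W$ whose edge correlations all equal $h\delta$.*

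**Theorem 3:** *Let $1/2<a\le1$ and $h=\kappa(a)-\eta$. The marked test has risk tending to zero on $\mathcal W$.*

The proofs are in Appendices B and D. Let $h^*(a)$ be the infimum of those $h$ for which some test has vanishing risk on $\mathcal W$. The three theorems give

$$h^*(a)=\kappa(a)\quad\text{for }0<a\le\tfrac12,\qquad\qquad 3\le h^*(a)<\kappa(a)\quad\text{for }\tfrac12<a\le1 .$$

The equality for $a\le1/2$ also holds with $\mathcal W$ replaced by all correlation matrices.

### Use of SICE for estimating, ordering and comparing connection strength

Let $\mathcal A_a$ contain all correlation matrices for which $q(\Sigma)$ is attained by a chain of at most $p^a$ links. Condition (2) is not required here.

**Corollary:** *Let $0<a\le1/2$. If $h>\kappa(a)$, each procedure below is correct with high probability. If $h<\kappa(a)$, every procedure for the same task has worst-case error probability at least $1/2-o(1)$.*

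*(i) Estimation. To estimate $q(\Sigma)$ within $h\delta/2$ for $\Sigma\in\mathcal A_a$, use $q(R)-(1-\sqrt{a/2})\,\delta$.*

*(ii) Ordering. Two given disjoint pairs of regions have strengths that differ by at least $h\delta$, each attained by a chain of at most $p^a$ links. To find the stronger pair, choose the larger quasi-measure.*

*(iii) Group comparison. Two independent groups of $n$ subjects have matrices $\Sigma,\Sigma'\in\mathcal A_a$. To test $q(\Sigma)=q(\Sigma')$ against $|q(\Sigma)-q(\Sigma')|\ge2h\delta$, reject when $|q(R)-q(R')|>h\delta$.*

The proof is in Appendix B. For one prespecified connection, part (iii) gives an asymptotically optimal answer to the testing question of Huang et al. (2010).

## Discussion

*Room for improvement:* To detect a chain of correlations of size $\rho$, the quasi-measure needs about $\kappa(a)^2\log p/\rho^2$ subjects in regime (1). For $a\le1/2$, no method saves a fixed fraction of them in the worst case. For $a>1/2$ a fixed fraction can be saved on $\mathcal W$, but never more than $1-9/(2+\sqrt2)^2$, which is below 23%.

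*Origin of the boundary:* Distances in a uniform random tree are of order $\sqrt p$ (Meir and Moon, 1970), and a deleted edge of such a tree leaves no trace of its position. This drives Theorem 2. The marking property shows that no graph can hide a comparable share of the links of a polynomially longer path.

*Limitations and future work:* The gain $\eta$ that we prove is very small, and we have not determined $h^*(a)$ for $a>1/2$. We do not know whether Theorem 3 holds without (2). The results are asymptotic, and no experiments are reported. They do not assess the findings of Huang et al. (2010) on 42 regions.

## Appendix A. Proof of the detection threshold

**Lemma 1:** *For fixed $z_0$, uniformly in $\Sigma$ and $0\le z\le z_0$,*
$$P(|R_{ij}-\Sigma_{ij}|\ge z\delta)\le p^{-z^2/2+o(1)} .$$

*Proof.* Let $R'=2\langle X_i,X_j\rangle/(|X_i|^2+|X_j|^2)$. The vectors $X_i+X_j$ and $X_i-X_j$ are independent, so

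$$\operatorname{artanh}R'-\operatorname{artanh}\Sigma_{ij}=\tfrac12\log(U/V)$$

with independent $\chi^2_n$ variables $U,V$. Chernoff's bound gives $P(U\ge e^{2\tau}V)\le(\cosh\tau)^{-n}$. Since $\tanh$ is 1-Lipschitz, $P(|R'-\Sigma_{ij}|\ge\tau)\le2(\cosh\tau)^{-n}$.

We also have the standard bound

$$P\big(\big||X_i|^2/n-1\big|\ge\tau\big)\le2e^{-n\tau^2/8},\qquad 0<\tau<1.\tag{A-1}$$

With $\tau=2z_0\delta$, it shows that $R'=R_{ij}(1+O(\delta^2))$ except with probability $4p^{-z_0^2/2}$. The claim follows. ∎

**Lemma 2:** *Fix $0<z<h$ and $\varepsilon>0$. Let $P$ be the law of $X$ under a forest model with all edge correlations $h\delta$. Let $Q_1,\dots,Q_N$ be obtained from $P$ in one of two ways.*

*(a) Each lowers a different edge to correlation $z\delta$, and $N\ge p^{(h-z)^2/2+\varepsilon}$.*

*(b) Each adds a different edge of correlation $z\delta$ between two fixed components $A$ and $B$, and $N\ge p^{z^2/2+\varepsilon}$.*

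*Then the total variation distance between $P$ and $N^{-1}\sum_iQ_i$ tends to zero, uniformly in the forest.*

*Proof.* We use a truncated second moment argument (Ingster, 1997). Relative to independent standard normals, one observation from a forest model has density $\prod_{uv}\ell_{r_{uv}}(x_u,x_v)$. Here the product is over edges, and $\ell_r$ is the bivariate normal likelihood ratio of correlation $r$ against 0.

Let $\Lambda_i=dQ_i/dP$, and let $d=h-z$ in case (a) and $d=z$ in case (b). Then $\Lambda_i$ compares two bivariate normal laws whose correlations are $O(\delta)$ and differ by $d\delta$. Under $Q_i$, its logarithm has mean $(d^2/2+o(1))\log p$ and variance $O(\log p)$. Thus $Q_i(\Lambda_i>M)\to0$ for $M=p^{d^2/2+\varepsilon/2}$.

Let $i\ne j$. In case (a), $E_P\Lambda_i\Lambda_j=1$, because $\Lambda_i\Lambda_j\,dP$ is again a forest model. In case (b), let the added edges be $uv$ and $u'v'$, with $u,u'\in A$. Mehler's expansion $\ell_r(x,x')=\sum_kr^kH_k(x)H_k(x')$ in orthonormal Hermite polynomials gives

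$$E_P\Lambda_i\Lambda_j=(1-z^2\delta^2\Sigma_{uu'}\Sigma_{vv'})^{-n}=e^{O(n\delta^3)}=1+o(1).$$

We used $0\le\Sigma_{uu'}\Sigma_{vv'}\le h\delta$ and (1).

Hence $Y=N^{-1}\sum_i\Lambda_i1\{\Lambda_i\le M\}$ satisfies $E_PY\to1$ and $E_PY^2\le M/N+1+o(1)$. So $Y\to1$ in $L^1(P)$. The part removed by truncation has mean $1-E_PY\to0$. ∎

**Proof of Theorem 1.** Fix $\varepsilon>0$ and any chain of at most $p^a$ links. By Lemma 1 and union bounds, with high probability

$$q(R)\le q(\Sigma)+(2+\varepsilon)\delta,\qquad |R_e|\ge|\Sigma_e|-(\sqrt{2a}+\varepsilon)\delta\ \text{ for every link }e.\tag{A-2}$$

This proves the first assertion.

For the second, we may assume $2<h<\kappa(a)$, since raising $h$ shrinks $H_1$. Choose $a'\in(0,a)$ and $z,z',z''$ with

$$\max\{h-\sqrt{2a'},\ \sqrt{2+2a'}\}<z<z'<z''<2 .$$

As the alternative, take a path of $\lfloor p^{a'}\rfloor$ edges from $s$ to $t$ with correlations $h\delta$, and leave the other regions isolated. A link lowered to $z\delta$ would have $|R_e|\le z'\delta$ with high probability. By Lemma 2(a), with high probability the unaltered model also has such a link. The $O(p^{1+a'})$ non-edges that meet the path have correlations at most $h^2\delta^2$. By Lemma 1, with high probability they all have $|R_{ij}|\le z'\delta$. Thus $q(R)\le z'\delta$.

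As the null, take two disjoint paths of $\lfloor p/2\rfloor$ regions, containing $s$ and $t$ respectively, with correlations $4\delta$. With high probability all their edges have $|R_e|>2\delta$. By Lemma 2(b) at level $z''$, with high probability some pair between the paths has $|R_{ij}|>z'\delta$. Thus $q(R)>z'\delta$.

The test therefore errs with high probability under the alternative if $\lambda\ge z'\delta$, and under the null otherwise. Both models lie in $\mathcal W$. ∎

## Appendix B. Proof of the lower bound

We construct a random tree $T$ and a random edge $e$ on its $s$–$t$ path. Step one shows that $e$ has many possible positions given $T$, and also given $T-e$. Step two compares both models with the model in which $e$ is weakened.

**Step One:** Choose $0<a'<\min\{a,1/2\}$ and $0<z<2$ with $0<h-z<\sqrt{2a'}$. Form $m=\lfloor p^{2a'}\rfloor$ disjoint blocks of $\lfloor p/(2m)\rfloor$ regions, with $s$ and $t$ in different blocks. Leave the other regions isolated. On each block fix a tree of maximum degree at most 3 and diameter at most $2\log_2p$.

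Choose $(T,e)$ uniformly among all pairs in which $T$ is a tree on the union of the blocks, $T$ contains the block trees, and $e$ is a between-block edge on its $s$–$t$ path. Let $D$ be the number of between-block edges on that path. Put $F=T-e$, and let $A\ni s$ and $B\ni t$ be its two parts. Uniformity has two consequences:

- Given $T$, the edge $e$ is uniform among $D$ edges.
- Given $F$, the edge $e$ is uniform on $A\times B$.

Contracting the blocks gives a uniform pair consisting of a tree on $m$ labels and an edge on its $s$–$t$ path. By Cayley's formula, the number of such pairs with $j$ labels on the side of $s$ is

$$\binom{m-2}{j-1}j^{j-1}(m-j)^{m-j-1}\asymp\frac{m^{m-3/2}}{\sqrt{j(m-j)}},$$

where the estimate is Stirling's formula. The total is of order $m^{m-3/2}$, and $\min\{j,m-j\}\ge m/\log m$ with high probability. Hence $|A||B|\ge p^{2-o(1)}$.

A given path of $d$ edges lies in $(d+1)m^{m-d-2}$ labelled trees. The number of pairs with $D=d$ is therefore

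$$d\,\frac{(m-2)!}{(m-d-1)!}\,(d+1)\,m^{m-d-2}\le d(d+1)\,m^{m-3}e^{-(d-1)^2/(2m)} .$$

It follows that $\sqrt m/\log m\le D\le\sqrt m\log m$ with high probability. In particular, $D=p^{a'+o(1)}$, and the $s$–$t$ path in $T$ has at most $(D+1)(2\log_2p+1)\le p^a$ edges.

In a uniform labelled tree, each degree is distributed as $1+\mathrm{Bin}(m-2,1/m)$. Our contracted tree has density at most $m$ relative to the uniform one. Its maximum degree thus exceeds $k=\lfloor\log p\rfloor$ with probability at most $m^2/k!\to0$.

**Step Two:** Give every edge of $T$ and of $F$ correlation $h\delta$. Let $P_1$ and $P_0$ be the respective laws of $X$, averaged over $(T,e)$. Let $Q$ be the averaged law when the model is $T$ with $e$ lowered to $z\delta$.

Conditioning on $T$ and applying Lemma 2(a) gives $\mathrm{TV}(P_1,Q)\to0$. Conditioning on $F$ and applying Lemma 2(b) gives $\mathrm{TV}(P_0,Q)\to0$. Hence $\mathrm{TV}(P_0,P_1)\to0$.

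On the high-probability events of step one, $T$ satisfies $H_1$ and $F$ satisfies $H_0$. Both lie in $\mathcal W$, since their sums in (2) are at most

$$\sum_{d\ge1}\big((\log p+3)h^2\delta^2\big)^d=o(1/\log p).$$

Conditioning on these events changes $P_0$ and $P_1$ by $o(1)$ in total variation. We obtain priors $\pi_0$ and $\pi_1$, with strengths exactly $0$ and $h\delta$, whose data laws are at distance $o(1)$. This proves Theorem 2. ∎

**Proof of the Corollary.** By (A-2), on $\mathcal A_a$ we have, with high probability,

$$-(\sqrt{2a}+\varepsilon)\delta\le q(R)-q(\Sigma)\le(2+\varepsilon)\delta .$$

All three positive statements follow.

For the negative statements, take $h<h'<\kappa(a)$, put $\rho=h'\delta$, and use the priors above with strengths $0$ and $\rho$. An estimate within $h\delta/2$ would distinguish them, which proves (i). The construction uses at most half of the regions. Placing one copy on each half and comparing $\pi_1\times\pi_0$ with $\pi_0\times\pi_1$ proves (ii).

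For (iii), let $\pi_i^+$ be the image of $\pi_i$ under $\Sigma\mapsto(1-\rho)\Sigma+\rho\mathbf 1\mathbf 1^{T}$. This map is realized by rescaling the data and adding an independent common factor, so it does not increase total variation. All entries are nonnegative, so it preserves $\mathcal A_a$ and sends $q$ to $\rho+(1-\rho)q$.

Under $\pi_1\times\pi_0^+$, both groups have strength $\rho$. Under $\pi_0\times\pi_1^+$, their strengths differ by $2\rho-\rho^2\ge2h\delta$ for large $p$. The two data laws are at distance $o(1)$. ∎

## Appendix C. Proof of the marking property

Step one defines a score that is large for few regions of a rooted graph. Step two shows that it is large at most endpoints of deleted bridges. Step three removes the root. We use the inequality of Azuma (1967): a sum of $I$ martingale differences bounded by $c$ in absolute value is at least $\tau>0$ with probability at most $e^{-\tau^2/(2Ic^2)}$.

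Since $a>1/2$, we can fix $b\in(1/a,2)$. Let $\varepsilon$ be the reciprocal of a positive integer, with $(1-3\varepsilon)b>1/a$. Choose a multiple $y$ of $1/\varepsilon$ so large that

$$\frac{\log y}{a}+2\le(1-3\varepsilon)b\log y,\qquad b\log y\le y,\qquad \varepsilon^2y^{1-b}-\frac{2\log y}{\varepsilon y}\ge\frac2y .\tag{C-1}$$

The last condition can be met because $b<2$. Set

$$I=\lceil a\log_yp\rceil,\qquad \gamma=\frac{a}{16y^2\log y},\qquad L=4y^Ie^{-I/(8y^2)}\le4y\,p^{a-2\gamma}.$$

**Step One:** Let $C$ be a connected graph with at most $p$ regions, and let $r\in C$. Contract each 2-edge-connected component to a node. This gives a tree $T$ whose edges are the bridges of $C$. Root it at the node containing $r$. A region inherits the depth and ancestors of its node, and all sizes below count regions.

Let $0\le i\le I$, and let $x$ be a node whose depth is a multiple of $y^i$. The *level-$i$ cell with top $x$* consists of the regions at or below $x$ whose depth exceeds that of $x$ by less than $y^i$. The level-$i$ cells partition $C$. For $i\ge1$, each is partitioned into cells of level $i-1$, called its *subcells*.

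A subcell has *layer* $k\in\{1,\dots,y\}$ if its top lies $(k-1)y^{i-1}$ steps below the top of the cell. For subcells of the same cell, write $U\prec U'$ if the top of $U$ is a proper ancestor of the top of $U'$ and the layer of $U$ exceeds $\varepsilon y$.

For a region $v$ in subcell $U$ of the level-$i$ cell $V$, define

$$\psi_i(v)=\frac1{|V|}\Big(\sum_{U'\prec U}|U'|-\sum_{U\prec U'}|U'|\Big)\in[-1,1].$$

The *score* of $v$ is $\sum_{i=1}^I\psi_i(v)$. Let $K(C,r)$ be the set of regions with score at least $I/y$.

Each pair $U\prec U'$ contributes equal and opposite amounts to $\sum_{v\in V}\psi_i(v)$, so this sum is zero. Also, $\psi_i$ is constant on subcells. For uniform $v\in C$, the variables $\psi_I(v),\dots,\psi_1(v)$ are therefore martingale differences. Hence

$$|K(C,r)|\le|C|e^{-I/(2y^2)}\le|C|p^{-8\gamma}.\tag{C-2}$$

**Step Two:** Let $x_0,\dots,x_N$ be a descending path from the root of $T$. For $j<N$, let $T_j$ be $T$ with $x_{j+1}$ and its descendants removed. Call $j$ *bad* if the regions at $x_j$ have score below $I/y$ in $T_j$. We claim that any $y^I$ consecutive indices include at most $L$ bad ones.

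A *level-$i$ interval* is a set of $y^i$ consecutive indices starting at a multiple of $y^i$. It suffices to show that each level-$I$ interval has at most $L/2$ bad indices. Fix one that contains an index below $N$. If necessary, prolong the path by at most $y^I$ new nodes, each holding one region, so that it covers the interval. This changes no $T_j$ with $j<N$. The tree now has at most $(y+1)p$ regions.

For a level-$i$ interval $J$ within the fixed one, let $c(J)$ be the size of the level-$i$ cell of this full tree with top $x_{\min J}$. For $i\ge1$, split $J$ in order into level-$(i-1)$ intervals $J_1,\dots,J_y$, and put

$$g_l=\log\frac{c(J)}{c(J_l)}\ge0,\qquad \bar g(J)=\frac1y\sum_{l=1}^y\min\{g_l,y\}.$$

Let $\mu_l$ count the regions of the cell whose deepest ancestor on the path, possibly their own node, has index in $J_l$. Put $S_k=\mu_1+\dots+\mu_k$. Then $\mu_l\ge c(J_l)$ and $S_y=c(J)$.

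Take $j\in J_k$ with $j<N$, and compute $\psi_i$ at $x_j$ in $T_j$. The subcells with tops $x_{\min J_l}$, $l<k$, are intact, and the cell has size at most $c(J)$. So the positive part of $\psi_i$ is at least $\sum_{\varepsilon y<l<k}e^{-g_l}$.

The negative part vanishes if $k\le\varepsilon y$. Otherwise, let $\mu'\le\mu_k$ be the number of regions of the cell that remain at or below $x_{\min J_k}$. The negative part is at most $\mu'/(S_{k-1}+\mu')\le\mu_k/S_k$. Thus

$$\psi_i\ \ge\ \varphi_k:=\sum_{\varepsilon y<l<k}e^{-g_l}-1\{k>\varepsilon y\}\frac{\mu_k}{S_k},\qquad \varphi_k\in[-1,1].\tag{C-3}$$

Since $\mu_k/S_k\le\log(S_k/S_{k-1})$,

$$\sum_{k>\varepsilon y}\frac{\mu_k}{S_k}\le\min\Big\{y,\ \log\frac{c(J)}{S_{\varepsilon y}}\Big\}\le\min_{l\le\varepsilon y}\min\{g_l,y\}\le\frac{\bar g(J)}{\varepsilon}.$$

Let $\nu(J)$ count the indices $l$ with $\varepsilon y<l\le(1-\varepsilon)y$ and $g_l\le b\log y$. Each of them contributes at least $y^{-b}$ to at least $\varepsilon y$ of the $\varphi_k$. Therefore

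$$\bar\varphi(J):=\frac1y\sum_k\varphi_k\ \ge\ \varepsilon y^{-b}\nu(J)-\frac{\bar g(J)}{\varepsilon y}.\tag{C-4}$$

Now choose $j$ uniformly from the fixed level-$I$ interval. Let $J^i$ be its level-$i$ interval, and let $k_i$ be the position of $J^{i-1}$ within $J^i$. The digits $k_I,\dots,k_1$ are independent and uniform. The logarithms telescope, so

$$\sum_ig_{k_i}(J^i)\le\log((y+1)p).$$

Apply Azuma's inequality to the differences $\bar g-\min\{g_{k_i},y\}$, bounded by $y$, and to $\bar\varphi-\varphi_{k_i}$, bounded by 2. Except with probability $2e^{-I/(8y^2)}$,

$$\sum_i\bar g(J^i)\le\log((y+1)p)+I,\qquad \sum_i\varphi_{k_i}(J^i)\ge\sum_i\bar\varphi(J^i)-\frac Iy.\tag{C-5}$$

Suppose (C-5) holds. For large $p$, (C-1) gives $\sum_i\bar g(J^i)\le(1-3\varepsilon)bI\log y$. So at most $(1-3\varepsilon)Iy$ of the $Iy$ pairs $(i,l)$ have $g_l(J^i)>b\log y$. Exactly $2\varepsilon Iy$ pairs have $l$ outside the range that defines $\nu$. Hence $\sum_i\nu(J^i)\ge\varepsilon Iy$. By (C-4) and (C-1),

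$$\sum_i\bar\varphi(J^i)\ge I\Big(\varepsilon^2y^{1-b}-\frac{2\log y}{\varepsilon y}\Big)\ge\frac{2I}y .$$

By (C-3) and (C-5), $j$ is not bad. This proves the claim.

**Step Three:** In each component $C$, mark $v$ if $v\in K(C,r)$ for at least half of the roots $r\in C$. This takes polynomial time. By (C-2), at most $2|C|p^{-8\gamma}$ regions are marked, which gives (i).

For (ii), list the bridges on the path in order as $e_1,e_2,\dots$. Let $A_j$ be the component of $H-e_j$ that contains the start of the path, and let $u_j\in A_j$ be the endpoint of $e_j$. Then $A_1\subset A_2\subset\cdots$.

Fix $r$. The bridges $e_j$ with $r\in A_j$ are consecutive edges of a descending path in the bridge tree rooted at $r$. There are at most $p^a\le y^I$ of them. By step two, at most $L$ of them have $u_j\notin K(A_j,r)$.

Consider the indices with $2^k\le|A_j|<2^{k+1}$. By nesting, they involve fewer than $2^{k+1}$ roots, and hence at most $2^{k+1}L$ pairs $(r,j)$ with $u_j\notin K(A_j,r)$. Each unmarked $u_j$ accounts for more than $2^{k-1}$ such pairs. So at most $4L$ of these $u_j$ are unmarked. Summing over $k$ gives $4L(1+\log_2p)\le p^{a-\gamma}$ for large $p$. ∎

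## Appendix D. Proof of the improvement for long chains

Step one bounds the type I error. Step two shows that the noise on one link has little influence on the rest of the thresholded graph. Step three combines this with the marking property.

Let $\mathcal N=\{ij:|\Sigma_{ij}|\ge\eta\delta\}$ and $H=G\cap\mathcal N$. For each pair, $|\tilde R_{ij}-R_{ij}|\le3\eta\delta$ except with probability $2p^{-9/2}$. By Lemma 1, with high probability all $|R_{ij}-\Sigma_{ij}|\le(2+\eta)\delta$. Hence $G=H$ with high probability.

**Step One:** Under $H_0$, the regions split into independent sets $A\ni s$ and $B\ni t$, and $H$ has no edge between them. The marks of $H$ in $A$ depend only on the columns in $A$ and on $\zeta$. Given these, $R_{uv}$ has its unconditional law for $u\in A$ and $v\in B$, by rotational invariance of $X_v$. The same holds with $A$ and $B$ exchanged.

The expected number of pairs between $A$ and $B$ with an endpoint in $K(H)$ and $|R_{uv}|>(2-2\eta)\delta$ is thus at most

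$$p^{2-\gamma}\,p^{-(2-2\eta)^2/2+o(1)}\le p^{4\eta-\gamma+o(1)}\to0 .$$

So the type I error tends to zero.

**Step Two:** Let $\Sigma\in\mathcal W$, let $e=uv$, and fix $0<z<4$. We show that every event $\mathcal E$ determined by $H-e$ satisfies, uniformly,

$$P\big(\mathcal E,\ |R_e-\Sigma_e|\ge z\delta\big)\le p^{-z^2/2+o(1)}P(\mathcal E)+O(p^{-5}).\tag{D-1}$$

Put $\sigma=(1-\Sigma_{uv}^2)^{1/2}$ and $w=X_u/|X_u|$, and define

$$\xi=\frac{\langle X_v-\Sigma_{uv}X_u,\,w\rangle}{\sigma},\qquad \beta_i=\frac{\Sigma_{iv}-\Sigma_{iu}\Sigma_{uv}}{\sigma},\qquad X_i^0=X_i-\beta_i\xi w .$$

Given $X_u$, the variable $\xi$ is standard normal and has covariance $\beta_iw$ with $X_i$. By joint normality, $\xi$ is independent of $X^0$. Also $\beta_u=0$, $|\beta_i|\le1$, and (2) gives $\sum_{i\ne v}\beta_i^2=O(\omega)$.

For $x\in\mathcal I=[-4\sqrt{\log p},4\sqrt{\log p}]$, let $X_i(x)=X_i^0+\beta_ixw$, with correlation matrix $R(x)$. Call $X^0$ *regular* if, for some $x\in\mathcal I$ and all $i,j$,

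$$\big||X_i(x)|^2/n-1\big|\le8\delta,\qquad |R_{ij}(x)-\Sigma_{ij}|\le4\delta .$$

By Lemma 1 and (A-1), $X^0$ is regular and $\xi\in\mathcal I$ except with probability $O(p^{-5})$.

Fix a regular $X^0$. Throughout $\mathcal I$ we have $|X_i(x)|=\sqrt n(1+O(\delta))$, and

$$\frac{dR_{ij}}{dx}=\frac{\beta_i(R_{uj}-R_{ui}R_{ij})}{|X_i(x)|}+\frac{\beta_j(R_{ui}-R_{uj}R_{ij})}{|X_j(x)|}.$$

This derivative is $O(n^{-1/2})$, so $R_{ij}(x)=\Sigma_{ij}+O(\delta)$ on all of $\mathcal I$.

By (2), the set $\mathcal N(i)$ of neighbours of $i$ has size at most $\omega/(\eta\delta)^2$. Thus $\sum_{j\in\mathcal N(i),\,j\ne l}R_{lj}(x)^2=O(\omega)$ for all $i$ and $l$. It follows that

$$\sum_{ij\in\mathcal N\setminus\{e\}}\Big(\frac{dR_{ij}}{dx}\Big)^2\le\frac{O(1)}n\sum_i\beta_i^2\sum_{j\in\mathcal N(i),\ ij\ne e}(R_{uj}^2+R_{ij}^2)=O(\omega/n).\tag{D-2}$$

For the last equality, the inner sum is $O(\omega)$ when $i=v$, because $j=u$ is excluded. It is $O(1)$ for the other $i$, whose weights $\beta_i^2$ sum to $O(\omega)$.

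The event $\mathcal E$ depends only on the vector $(\sqrt n\tilde R_{ij}/\eta)_{ij\in\mathcal N\setminus\{e\}}$. Given $X^0$ and $\xi=x$, this vector is Gaussian with identity covariance. By (D-2), its means at any two points of $\mathcal I$ are at distance at most $d=O(\sqrt{\omega\log p})$.

Put $f(x)=P(\mathcal E\mid X^0,\xi=x)$. Truncating the Gaussian likelihood ratio gives

$$f(x)\le e^{d^2/2+4d\sqrt{\log p}}f(x')+p^{-8},\qquad x,x'\in\mathcal I .$$

Averaging over $x'$ with the normal law restricted to $\mathcal I$ gives $f(x)\le p^{o(1)}P(\mathcal E\mid X^0)+p^{-8}$.

Finally, $|\Sigma_{uv}|\le\sqrt\omega$. For $\xi\in\mathcal I$, therefore,

$$R_e=\frac{\Sigma_{uv}|X_u|+\sigma\xi}{|X_v|}=\Sigma_e+\frac{\xi}{\sqrt n}+o(\delta).$$

So $|R_e-\Sigma_e|\ge z\delta$ requires $|\xi|\ge(z-o(1))\sqrt{\log p}$. Integrating $f$ over these values, and then over $X^0$, proves (D-1).

**Step Three:** Under $H_1$ with $h=\kappa(a)-\eta$, fix a chain that satisfies the hypothesis. By (A-2), with high probability all its links have $|R_e|>(2-2\eta)\delta$.

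For a link $e$, let $\mathcal E_e$ be the event that its endpoints lie in different components of $H-e$ and neither belongs to $K(H-e)$. If the test accepts $H_0$, some link joins different components of the final graph. Apart from an event of probability $o(1)$, that link then satisfies both $e\notin H$ and $\mathcal E_e$.

Put $z=\sqrt{2a}-9\eta$, so that $z^2/2\ge a-13\eta$. If $e\notin H$, then $|R_e-\Sigma_e|\ge z\delta$, unless $|\tilde R_e-R_e|>3\eta\delta$. By Lemma 1, the number $k$ of links missing from $H$ satisfies $Ek\le p^{13\eta+o(1)}$.

The links present in $H$ form at most $k+1$ paths. Applying the marking property to each gives

$$\sum_eP(\mathcal E_e)\le E\big[k+(k+1)p^{a-\gamma}\big]\le p^{a-\gamma+13\eta+o(1)} .$$

Each $\mathcal E_e$ is determined by $H-e$, so (D-1) yields

$$\sum_eP(\mathcal E_e,\ e\notin H)\le p^{-a+13\eta+o(1)}\,p^{a-\gamma+13\eta}+O(p^{-3})=p^{-4\eta+o(1)}\to0 .$$

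The type II error tends to zero, which proves Theorem 3. ∎
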